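# Maximal Correlation and the Cost of Remote Estimation Over a Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder knows a target distribution, and each of $N$ decoders wants the expectation of its own function under that distribution. The decoders observe unlimited samples from correlated priors. The encoder sees all samples and can use a broadcast link and unicast links. Broadcasting was known to save communication when the priors have a Gács–Körner common part. We show that the possible savings are governed by the maximal correlation ribbon. We consider the worst-case mean squared error over a $\chi^2$-ball of targets around a non-atomic distribution, in the limit of small error. The priors are assumed to have compact pairwise conditional expectation operators, which covers all finite-alphabet and all non-degenerate Gaussian priors. For balls of radius at most one, we determine the entire broadcast–unicast rate region, for every $N$ and over all codes. For larger balls, we determine it within a factor of two. In the exact regime, two decoders cost $2/(1+\rho)$ times as much as one, where $\rho$ is the maximal correlation of their priors, and broadcasting helps if and only if some pair of priors is dependent. The converse rests on a new inequality for delocalized subspaces computed from correlated sources.

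## I. Introduction

A server that has learned a distribution often needs to let many clients evaluate statistics of it. The server does not know which statistics they want, and the distribution is too complex to transmit. Shared samples from a prior make this task feasible: the encoder points to samples that are informative about the target. Minimal random coding [2] does so through importance sampling [3]. Serving $N$ decoders separately multiplies the cost by $N$, whereas decoders with identical samples can all use one message.

Egger, Bitar, Wachter-Zeh, Weinberger and Gündüz [1] asked what a broadcast link can save between these extremes, under an arbitrary joint prior. Their hierarchical scheme broadcasts the part of a sample determined by the Gács–Körner common variable [4] and sends the rest by unicast. It gives no saving when that variable is trivial, as it is for every joint prior with a positive density. They prove no converse, and they leave alternatives to the Gács–Körner common information as an open problem.

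Several related problems have been studied. Broadcast channel synthesis is treated in [5] with common randomness and in [6] with independent shared randomness, and coordination by a party that sees all the randomness is treated in [7]. Those works prescribe a known joint law for the outputs. In [8], key generation with an omniscient helper is linked to hypercontractivity. Two-party estimation of expectations is studied in [9], and the optimal constant for estimating a correlation was found in [10], [11]. That constant reappears in our single-decoder case. Inner-product sketches from imperfectly shared randomness are given in [12], [13], where there is one decoder and the encoder does not know its randomness. To our knowledge, no earlier work determines the cost of serving several decoders with correlated priors.

We answer the question of [1] in a minimax formulation, which Section II introduces. In Section III, we give a scheme that exploits any pairwise dependence among the priors. In Section IV, we show that it attains the whole rate region when the priors satisfy a compactness condition and the $\chi^2$-radius of the target class is at most one. For larger radii it is optimal within a factor of two. The region is described by the maximal correlation ribbon of Beigi and Gohari [14]. For example, with Gaussian priors of pairwise correlation $\rho\in(0,1)$, any number of decoders can be served at less than $1/\rho$ times the single-decoder rate, although no two of them have a common part. The converse, which is the main work, is proved in the appendices.

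## II. Preliminaries and System Model

**Notation.** Logarithms are natural and $[N]=\{1,\dots,N\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. For a random scalar, vector or matrix, $\|a\|_2^2=\mathbb E\|a\|_F^2$. All alphabets are standard Borel.

The *joint prior* $P$ is the law of a tuple $(\mathsf Y_1,\dots,\mathsf Y_N)$ of non-constant random variables. Let $\mathbf Y=(Y^{(j)})_{j\ge1}$ be i.i.d. samples from $P$. Decoder $i$ sees the sequence $\mathbf Y_i$ of their $i$-th components. The encoder sees all of $\mathbf Y$. Every party may use private randomness, and there is no other shared randomness.

Fix a known non-atomic distribution $\mu$ on the target alphabet, for instance one of the priors. The encoder knows a target $Q$ with
$$\chi^2(Q,\mu)=\int\Big(\frac{dQ}{d\mu}-1\Big)^2d\mu\le V,$$
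where $V>0$ is known. Decoder $i$ knows a function $f_i\in L^2(\mu)$ and wants $Q(f_i)=\int f_i\,dQ$.

The encoder broadcasts a message $M_0$ and sends a message $M_i$ to decoder $i$. These take at most $e^{k_0}$ and $e^{k_i}$ values. Decoder $i$ outputs an estimate $\hat I_i$, which may be any measurable function of $(M_0,M_i,\mathbf Y_i,f_i)$ and its private randomness. This includes the sample averages used in [1]. The code has *errors* $\sigma_1^2,\dots,\sigma_N^2$ if
$$\mathbb E\big(\hat I_i-Q(f_i)\big)^2\le\sigma_i^2\operatorname{Var}_\mu(f_i)\qquad\text{for all }i,\text{ all such }Q\text{ and all }f_i.\tag{1}$$
Rates $R_0,\dots,R_N\ge0$ are *achievable* at distortions $\Delta_1,\dots,\Delta_N>0$ if there are codes indexed by $n$ with $k_i\le nR_i+o(n)$ and errors $(\Delta_i+o(1))/n$.

Let $\Pi_i=\mathbb E[\,\cdot\mid\mathsf Y_i]$, acting on $L^2(P)$. We call $P$ *regular* if $\Pi_i\Pi_l$ is compact for all $i\ne l$. This holds if every pair has a square-integrable density with respect to the product of its marginals, since the operators are then Hilbert–Schmidt. Examples are finite-alphabet priors, non-degenerate Gaussian priors, and priors that are conditionally independent given a finite common variable, as in [1].

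The *maximal correlation ribbon* [14] is
$$\mathfrak S(P)=\Big\{\lambda\in[0,1]^N:\ \sum_i\lambda_i\operatorname{Var}(\Pi_i\phi)\le\operatorname{Var}(\phi)\ \text{ for all }\phi\in L^2(P)\Big\}.$$
We recall some of its properties (cf. [14]).

**Lemma 1.**

(a) *A vector $\lambda\in[0,1]^N$ is in $\mathfrak S(P)$ if and only if all centered square-integrable $h_i=h_i(\mathsf Y_i)$ satisfy*
$$\mathbb E\Big(\sum_i\lambda_ih_i\Big)^2\le\sum_i\lambda_i\mathbb Eh_i^2.\tag{2}$$

(b) *$\mathfrak S(P)\cap\mathfrak S(P')\subseteq\mathfrak S(P\otimes P')$, where party $i$ holds $(\mathsf Y_i,\mathsf Y_i')$.*

(c) *If the $\mathsf Y_i$, $i\in B$, have a non-constant common function, then $\sum_{i\in B}\lambda_i\le1$ on $\mathfrak S(P)$.*

*Proof.* For (a), the map $\phi\mapsto(\Pi_i\phi)_i$ from centered functions into the $\lambda$-weighted direct sum has adjoint $(h_i)\mapsto\sum_i\lambda_ih_i$. For (b), split $h_i$ into $\mathbb E[h_i\mid\mathsf Y_i]$ and the remainder. Apply (2) for $P$ to the first parts, and apply (2) for $P'$ conditionally to the remainders. The cross terms vanish. For (c), take $\phi$ to be a bounded non-constant common function. ∎

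## III. Score Selection

Our scheme adapts the maximum rule of [10]; a similar rule is used for inner products in [12]. The passage from general sources to Gaussian ones follows [15], [11], [13]. The additional ingredient is a single score, computed from the samples of all decoders, of which each decoder sees a projection.

### A. Methodology

A *score* is a centered, unit-variance function $\phi$ of a finite block of samples from $P$. Let $\phi_i$ be its conditional expectation given decoder $i$'s part of the block. The *gain* of decoder $i$ is $\alpha_i=\mathbb E\phi_i^2=\mathbb E\phi\phi_i$.

Fix an orthonormal basis of the centered functions in $L^2(\mu)$. Let $(q_x)_{x\ge1}$ and $(f_x)_{x\ge1}$ be the coefficients of $dQ/d\mu-1$ and of $f_i-\mu(f_i)$. Set $f_0=0$, and choose $q_0\ge0$ so that $|q|^2=V$. Then
$$Q(f_i)=\mu(f_i)+\langle q,f\rangle,\qquad |f|^2=\operatorname{Var}_\mu(f_i).$$

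*1) Candidates:* Let $e^k\ge2$ be an integer. Assign $\ell$ fresh blocks to each pair $(m,x)$ with $m\in[e^k]$ and $x\ge0$. Let $(S^m_x,S^m_{1,x},\dots,S^m_{N,x})$ be $\ell^{-1/2}$ times the sum of $(\phi,\phi_1,\dots,\phi_N)$ over these blocks. Decoder $i$ can compute $S^m_{i,x}$.

By the central limit theorem in quadratic Wasserstein distance, this vector can be coupled to a centered Gaussian vector $(G^m_x,G^m_{1,x},\dots,G^m_{N,x})$ of the same covariance, with mean squared distance $\epsilon_\ell\to0$. The encoder draws the Gaussian vectors from this coupling, independently for each $(m,x)$.

*2) Selection:* The encoder sends the index $M$ that maximizes $\Theta_m=\langle q,G^m\rangle/\sqrt V$. Let $a_k$ be the expected maximum of $e^k$ independent standard Gaussians, so that $a_k^2\sim2k$. A decoder with $\alpha_i>0$ outputs
$$\hat I_i=\mu(f_i)+\frac{\sqrt V}{\alpha_ia_k}\langle f,S_i^M\rangle.\tag{3}$$
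All series converge almost surely and in $L^2$.

### B. On the Bias and Estimation Error

**Proposition 1.** *For every $\epsilon>0$ and all large $\ell$, uniformly in $Q$ and $f_i$, the output (3) is within $\epsilon|f|$ in $L^2$ of an unbiased estimate of $Q(f_i)$ whose variance is at most $V|f|^2/(\alpha_ia_k^2)$.*

*Proof.* The coupling errors are centered and independent over $x$. Summing over $m$ gives $\mathbb E\langle f,S_i^M-G_i^M\rangle^2\le e^k\epsilon_\ell|f|^2$. It therefore suffices to analyze (3) with $G_i^M$ in place of $S_i^M$.

Put $c=\alpha_i\langle q,f\rangle/\sqrt V$. Then $\langle f,G_i^m\rangle=c\,\Theta_m+Z_m$, where the $Z_m$ are centered, are independent of $(\Theta_m)_m$, and have variance $\alpha_i|f|^2-c^2$. The maximum $\Theta_M$ has mean $a_k$, and its variance is at most one by the Gaussian Poincaré inequality. Hence $\langle f,G_i^M\rangle$ has mean $ca_k$ and variance at most $\alpha_i|f|^2$. ∎

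### C. Cost Analysis

**Lemma 2.** *Suppose that $y\in\mathbb R^N$ satisfies $\sum_i\lambda_iy_i\le R_0$ for all $\lambda\in\mathfrak S(P)$. Then for every $\epsilon>0$ there is a score with $R_0\alpha_i\ge y_i-\epsilon$ for all $i$.*

*Proof.* Let $\Gamma$ be the closed convex hull of the gain vectors of single-sample scores. A convex combination with weights $w_j$ is realized by the score $\sum_j\sqrt{w_j}\,\phi^{(j)}(Y^{(j)})$. It thus suffices to show that $y\in R_0\Gamma-\mathbb R_+^N$.

Otherwise, separation gives a nonzero $\lambda\ge0$ with $\lambda\cdot y>R_0\max_{\alpha\in\Gamma}\lambda\cdot\alpha$. A score that depends only on $\mathsf Y_i$ has $\alpha_i=1$, so this maximum is at least $\max_i\lambda_i$. Scale $\lambda$ to make the maximum equal to one. Then $\lambda\in\mathfrak S(P)$ and $\lambda\cdot y>R_0$, a contradiction. ∎

## IV. Multi-Terminal Setting

We can now state the main result. Let $V_*=\min\{V,(V+1)/2\}$.

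**Theorem 1.** *For every joint prior, the rates are achievable if*
$$R_0+\sum_{i=1}^N\lambda_iR_i\ \ge\ \frac V2\sum_{i=1}^N\frac{\lambda_i}{\Delta_i}\qquad\text{for all }\lambda\in\mathfrak S(P).\tag{4}$$
*If $P$ is regular, all achievable rates satisfy (4) with $V_*$ in place of $V$. Thus, for regular priors, (4) is the exact rate region when $V\le1$, and it is tight within the factor $2V/(V+1)<2$ when $V>1$.*

*Proof of achievability.* Apply Lemma 2 with $y_i=V/(2\Delta_i)-R_i$, and run score selection on the broadcast link. On unicast link $i$, run it on separate samples with a score of gain $\alpha_i=1$. The two unbiased estimates of Proposition 1 are independent. Weight them by the inverses of their variance bounds, omitting an estimate of zero rate or zero gain. The resulting error is
$$\frac{V+o(1)}{2n(R_0\alpha_i+R_i)}.$$
Let the $\epsilon$ of Lemma 2 tend to zero slowly with $n$. ∎

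The converse is proved in Appendix B. To describe the consequences, define the *broadcast factor*
$$\vartheta(P)=\max_{\lambda\in\mathfrak S(P)}\sum_i\lambda_i.$$

**Corollary 1.** *Let $P$ be regular, $V\le1$ and $\Delta_i=\Delta$ for all $i$. The least total rate $R_0+\sum_iR_i$ is $\vartheta(P)\,V/(2\Delta)$. With unicast alone it is $NV/(2\Delta)$. Moreover:*

(i) *For $N=2$, we have $\vartheta(P)=2/(1+\rho)$, where $\rho$ is the maximal correlation of $\mathsf Y_1$ and $\mathsf Y_2$.*

(ii) *$\vartheta(P)=N$ if and only if the priors are pairwise independent.*

(iii) *$\vartheta(P)=1$ if and only if all priors have a non-constant common function.*

(iv) *For jointly Gaussian scalar priors with all correlations equal to $\rho\in[0,1)$, we have $\vartheta(P)=N/(1+(N-1)\rho)$.*

*Proof.* The two rates follow from (4), since $\mathfrak S(P)$ lies in $[0,1]^N$ and contains the standard basis vectors. The ribbons in (i) and (iv) are known [14]; we include the short computations.

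(i) By (2), the ribbon is given by $(1-\lambda_1)(1-\lambda_2)\ge\rho^2\lambda_1\lambda_2$. It is convex and symmetric, so the maximum is attained at $\lambda_1=\lambda_2$.

(ii) For $\lambda=(1,\dots,1)$, inequality (2) holds exactly when $\mathbb Eh_ih_l=0$ for all $i\ne l$ and all centered $h_i,h_l$.

(iii) One direction is Lemma 1(c). Conversely, let $N\ge2$ and $\vartheta(P)=1$. Then $\sum_i\Pi_i$ has norm $N$ on centered functions. Hence there are centered unit vectors $\phi^{(n)}$ with $\Pi_i\phi^{(n)}-\phi^{(n)}\to0$ for all $i$. Compactness of $\Pi_1\Pi_2$ gives a convergent subsequence, whose limit is a common function.

(iv) For a Gaussian correlation matrix $\Sigma$ and $D=\operatorname{diag}(\lambda)^{1/2}$, the Hermite expansion turns (2) into $D\Sigma^{\circ h}D\preceq I$ for all entrywise powers $h\ge1$. By the Schur product theorem, the case $h=1$ implies the others. By symmetry we may take all $\lambda_i$ equal. ∎

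By (iii), a common part of arbitrarily small entropy already makes unicast refinement unnecessary. The next corollary identifies the best priors when some pairs of decoders must remain independent. Recall that the Lovász number [16] of a graph on $[N]$ is the minimum of $\max_i\langle c,u_i\rangle^{-2}$ over unit vectors $c,u_1,\dots,u_N$ with $u_i\perp u_l$ for distinct non-adjacent $i,l$.

**Corollary 2.** *For any graph on $[N]$, the infimum of $\vartheta(P)$ over regular priors in which each non-adjacent pair is independent equals the Lovász number of the graph.*

*Proof.* Lemma 2 gives a score with all $\alpha_i\ge1/\vartheta(P)-\epsilon$. The vectors $c=\phi$ and $u_i=\phi_i/\sqrt{\alpha_i}$ are feasible, and $\langle c,u_i\rangle^2=\alpha_i$. Conversely, given feasible vectors, take Gaussian priors with $\Sigma_{il}=(1-\epsilon)\langle u_i,u_l\rangle+\epsilon\mathbf 1\{i=l\}$. The condition $D\Sigma D\preceq I$ implies $(1-\epsilon)\sum_i\lambda_i\langle c,u_i\rangle^2\le1$. ∎

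The usual tool for a converse of this kind is the hypercontractivity ribbon, the set of $\lambda$ with $\sum_i\lambda_i\mathrm I(U;\mathsf Y_i)\le\mathrm I(U;\mathsf Y_1,\dots,\mathsf Y_N)$ for all $U$; see [14]. It is too small here. Suppose that $N=2^r-1$ decoders hold the nonzero parities of $r$ fair bits. That ribbon has $\sum_i\lambda_i\le r$, whereas $\vartheta(P)=N$ by (ii).

Inequality (2) is also insufficient by itself. It bounds an average, and the encoder can select an atypical realization of the samples. We need the following pointwise version.

**Theorem 2.** *Let $P$ be regular and $\lambda\in\mathfrak S(P)$. For each $n$ and $i$, let $A_{i,n}$ be a symmetric $d_n\times d_n$ matrix that is a function of $\mathbf Y_i$. Suppose that, for a constant $r$,*
$$0\preceq A_{i,n}\preceq I,\qquad\|A_{i,n}\|_F\le r,\qquad\|\mathbb EA_{i,n}^2\|\to0.$$
*Then, for every $\epsilon>0$,*
$$\Pr\Big[\Big\|\sum_i\lambda_iA_{i,n}^2\Big\|>1+\epsilon\Big]\to0.\tag{5}$$

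For example, let two parties compute unit vectors $v_1,v_2$ that are delocalized, in the sense that $\|\mathbb Ev_iv_i^{\mathsf T}\|\to0$. Witsenhausen's theorem [15] gives $\mathbb E\langle v_1,v_2\rangle\le\rho+o(1)$. Theorem 2 gives $|\langle v_1,v_2\rangle|\le\rho+o(1)$ with probability tending to one. When the $v_i$ are standard basis vectors and $\rho<1$, this reduces to the known difficulty of agreeing on a string of high min-entropy [17].

*Remark 1.* The restriction $V\le1$ enters only through the requirement $dQ/d\mu\ge0$. Suppose instead that the encoder holds any $q\in\ell^2$ with $|q|^2\le V$, and that decoder $i$ wants $\langle q,f_i\rangle$ with error $\sigma_i^2|f_i|^2$. For regular priors, (4) is then exact for every $V$. The scheme is unchanged, and Appendix B applies with the inputs $\sqrt{V/d}\,q$ and $w/\sqrt d$.

*Remark 2.* Regularity cannot be dropped from the converse. Let $\mathsf Y_1$ be uniform on $[0,1]$. Let $\mathsf Y_2$ equal $\mathsf Y_1$ with probability $\rho\in(0,1)$, and be an independent uniform variable otherwise. The maximal correlation is $\rho$. With $\log(n+1)$ nats, the encoder can point to a coincidence among the first $n$ samples, except with exponentially small probability. This gives unlimited common randomness, so the two decoders can be served at the rate of one.

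## V. Conclusion

For regular priors and targets in a $\chi^2$-ball of radius at most one, the maximal correlation ribbon gives the exact rate region of remote estimation. Any pairwise dependence yields a saving, and a global Gács–Körner common part corresponds to the largest possible saving. The exact region for larger balls remains open, as does the case of non-regular priors. Our scheme uses unlimited samples, and our converse gives no explicit bound on the dimension of the hard instances. Quantitative versions of both would be of interest.

## Appendix A: Proof of Theorem 2

We usually suppress $n$. Let $E_j$ average over the sample $Y^{(j)}$, and define the *energy* $\mathcal E(a)=\sum_j\|a-E_ja\|_2^2$. We first prove the theorem for finite alphabets and bounded energy, and then remove these two restrictions.

### A. Bounded Energy

**Lemma 3.** *Theorem 2 holds if the alphabets are finite and $\sup_{i,n}\mathcal E(A_{i,n})<\infty$.*

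The proof uses a sample-by-sample Taylor expansion, in the spirit of [18].

*Proof.* Enlarge $r$ so that it also bounds the energies. Fix $\gamma\in(0,1)$, let $T=\prod_j(1-\gamma+\gamma E_j)$, and put $c_i=TA_i$. By Jensen's inequality, the $c_i$ satisfy the hypotheses of the theorem. Also
$$\|A_i^2-c_i^2\|_2\le2\|A_i-c_i\|_2\le2\sqrt{\gamma r}.$$
Since $\gamma$ is arbitrary, it suffices to prove (5) for the $c_i$.

Hypercontractivity on finite product spaces [19, Ch. 10] gives $p\in(2,3]$, depending only on $P$ and $\gamma$, such that $T$ is a contraction from $L^2$ to $L^p$. This extends to matrices because $\|Ta\|_F\le T\|a\|_F$. For $\delta>0$, let $J$ be the set of $j$ with $\|A_i-E_jA_i\|_2>\delta$ for some $i$. Then
$$|J|\le Nr/\delta^2,\qquad\sum_{j\notin J}\mathbb E\|c_i-E_jc_i\|_F^p\le r\delta^{p-2}.\tag{6}$$

Let $G$ be an independent standard Gaussian vector. Fix $L\ge8Nr^2$, put $\beta=1/(1+\epsilon)$, and define
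$$F_i=\exp\Big(\frac\beta2\min\{|c_iG|^2,L\}\Big),\qquad\Phi(x)=\prod_ix_i^{\lambda_i}.$$
Each $F_i$ lies in $[1,e^L]$ and is a $K_L$-Lipschitz function of $c_iG$. Here and below, $K_L$ denotes constants independent of $n$ and $\delta$.

*Upper bound on $\mathbb E\Phi(F)$.* Reveal $G$ and the samples $Y^{(J)}$ indexed by $J$, and then reveal the other samples in order. Let $D_{i,j}$ be the increment of the Doob martingale of $F_i$ at sample $j\notin J$. Given the past, it is a centered function of the $i$-th component of $Y^{(j)}$.

Expand $\Phi$ around the current value $x$ of the martingale. The linear term has conditional mean zero. The quadratic term is
$$\frac{\Phi(x)}2\Big[\Big(\sum_i\lambda_ih_i\Big)^2-\sum_i\lambda_ih_i^2\Big],\qquad h_i=D_{i,j}/x_i,$$
and its conditional mean is nonpositive by (2). The remainder is at most $K_L\sum_i|D_{i,j}|^p$.

By resampling $Y^{(j)}$ and using the Lipschitz bound and $\mathbb E|aG|^p\le3\|a\|_F^p$, we get $\mathbb E|D_{i,j}|^p\le K_L\mathbb E\|c_i-E_jc_i\|_F^p$. Thus (6) yields
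$$\mathbb E\Phi(F)\le\mathbb E\Phi(\bar F)+K_L\delta^{p-2},\qquad\bar F_i=\mathbb E[F_i\mid G,Y^{(J)}].$$

As a function of $G$, the variable $\bar F_i$ is Lipschitz with constant $K_L\|\mathbb E[c_i^2\mid Y^{(J)}]\|^{1/2}$. This tends to zero, because $|J|$ is bounded and the alphabets are finite. By the Gaussian Poincaré inequality, $\bar F_i-\mathbb E[F_i\mid Y^{(J)}]\to0$ in $L^2$. Moreover,
$$\mathbb E[F_i\mid\mathbf Y]\le\det(I-\beta c_i^2)^{-1/2}\le(1-\beta)^{-r^2/2}.$$
Letting $n\to\infty$ and then $\delta\to0$, we obtain
$$\limsup_n\mathbb E\Phi(F)\le(1-\beta)^{-Nr^2/2}.\tag{7}$$
The right side does not depend on $L$.

*Lower bound.* Fix a realization of $\mathbf Y$ for which $S=\sum_i\lambda_ic_i^2$ has an eigenvalue above $1+\epsilon$, with unit eigenvector $u$. Write $G=Zu+G^\perp$. By Markov's inequality, $\max_i|c_iG^\perp|\le\sqrt L/2$ with probability at least $1/2$. If in addition $|Z|\le\sqrt L/2$, no truncation occurs, and
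$$\Phi(F)=e^{\beta\langle G,SG\rangle/2}\ge e^{Z^2/2}.$$
Hence $\mathbb E[\Phi(F)\mid\mathbf Y]\ge\frac12\sqrt{L/(2\pi)}$. Compare this with (7) and let $L\to\infty$. ∎

### B. A Limiting Hilbert Space

We use ultraproducts and approximate identities, which are standard devices in operator algebras. The facts we need are proved here.

Let $\mathfrak A$ be the set of sequences $a=(a_n)$ of real $d_n\times d_n$ matrix functions of $\mathbf Y$ such that $\|a_n\|_F$ is uniformly bounded and $\|\mathbb E(a_na_n^{\mathsf T}+a_n^{\mathsf T}a_n)\|\to0$. This set is closed under linear combinations, products and transposes. By Jensen's inequality, it is also closed under conditional expectations and their mixtures.

Fix a free ultrafilter $\mathcal U$ on the positive integers. Since $\mathcal U$ is arbitrary, it suffices to prove (5) along $\mathcal U$. Let $\mathcal H$ be the Hilbert space obtained from $\mathfrak A$ and
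$$\langle a,b\rangle=\lim_{\mathcal U}\mathbb E\operatorname{tr}(a_n^{\mathsf T}b_n)$$
by removing null vectors and completing. Left and right multiplication by elements of $\mathfrak A$ are bounded operators on $\mathcal H$.

By an *algebra* we mean a linear subspace $\mathfrak B\subseteq\mathfrak A$ that is closed under products and transposes, and that contains $c_z=z(I+z)^{-1}$ whenever it contains $z\succeq0$. Let $[\mathfrak B]$ be the orthogonal projection onto the closed span of $\mathfrak B\mathcal H$.

Direct the positive semidefinite $z\in\mathfrak B$ by $\preceq$. If $b\in\mathfrak B$ and $z\succeq t\,bb^{\mathsf T}$, then pointwise
$$\|(I-c_z)b\|^2\le1/t.\tag{8}$$
Left multiplication by $c_z$ is a contraction that vanishes on the kernel of $[\mathfrak B]$. By (8), it converges strongly to $[\mathfrak B]$. By transposition, right multiplication by $c_z$ also converges strongly.

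Let $\mathfrak M_i$ be the algebra of elements that are functions of $\mathbf Y_i$, and let $\pi_i=[\mathfrak M_i]$.

**Lemma 4.**

(a) *Let $\mathfrak B_1,\dots,\mathfrak B_N$ be algebras. If (5) holds for every choice $A_i=c_{z_i}$ with $0\preceq z_i\in\mathfrak B_i$, then $\sum_i\lambda_i[\mathfrak B_i]\preceq1$.*

(b) *If $\sum_i\lambda_i\pi_i\preceq1$, then the conclusion of Theorem 2 holds along $\mathcal U$.*

(c) *Let $\mathfrak C\subseteq\mathfrak B$ and $\mathfrak B'$ be algebras. Suppose that every vector in the closure $\overline{\mathfrak B}\subseteq\mathcal H$ that is orthogonal to $\mathfrak C$ is also orthogonal to $\mathfrak B'$. Then $([\mathfrak B]-[\mathfrak C])[\mathfrak B']=0$. If also $\mathfrak C\subseteq\mathfrak B'$, then $[\mathfrak B][\mathfrak B']=[\mathfrak C]$.*

*Proof.* (a) By (5), $\sum_i\lambda_i\|c_{z_i}y\|_{\mathcal H}^2\le\|y\|_{\mathcal H}^2$ for all $y\in\mathfrak A$. Take strong limits.

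(b) Left multiplication by $A_i^2$ is a positive contraction with range inside that of $\pi_i$, so it is at most $\pi_i$. Put $S=\sum_i\lambda_iA_i^2$ and $y=(S-I)_+$. Since $y^2\preceq S^2$, we have $y\in\mathfrak A$. Then $\lim_{\mathcal U}\mathbb E\operatorname{tr}y^3=\langle y,Sy-y\rangle\le0$, which gives (5).

(c) Let $a\in\mathfrak B$ and $b\in\mathfrak B'$, and let $z$ increase through $\mathfrak C$. The elements
$$x_z=(I-c_z)a^{\mathsf T}a(I-c_z)\in\mathfrak B$$
converge to some $x\in\overline{\mathfrak B}$, by strong convergence of both multiplications. By (8), $x$ is orthogonal to $\mathfrak C$. Therefore
$$\|a(I-c_z)b\|_{\mathcal H}^2=\langle x_z,bb^{\mathsf T}\rangle\to0.$$
So $a(1-[\mathfrak C])b=0$ as an operator, with $a$ and $b$ acting from the left. Since $a$ and $b$ are arbitrary, $[\mathfrak B](1-[\mathfrak C])[\mathfrak B']=0$. ∎

We also use the following decomposition. Let $W\subseteq L^2(P)$ be a closed subspace containing the constants. Then $L^2(P^{\otimes\infty})$ is the orthogonal sum, over finite sets $J$, of the spaces $H_J(W)$ that have the factor $W^\perp$ at positions in $J$ and the factor $W$ elsewhere. For matrix functions we apply this entrywise.

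### C. Finite Alphabets

We show that, outside the bounded-energy part, decoders can overlap only through common functions.

For a $\sigma$-field $\mathcal A$ on the support of $P$, let $E_j^{\mathcal A}$ apply $\mathbb E[\,\cdot\mid\mathcal A]$ to sample $j$. Put
$$\mathcal E_{\mathcal A}(a)=\sum_j\|a-E_j^{\mathcal A}a\|_2^2,\qquad T_{\mathcal A}=\prod_j(1-\gamma+\gamma E_j^{\mathcal A}).$$
Let $\mathfrak B_{\mathcal A}$ consist of the $a\in\mathfrak A$ with $\sup_n\mathcal E_{\mathcal A}(a_n)<\infty$. Each term of the energy is half the mean squared change under conditional resampling. Products of bounded matrices and the map $z\mapsto c_z$ are Lipschitz in the Frobenius norm. Hence $\mathfrak B_{\mathcal A}$ is an algebra. Put $e_{\mathcal A}=[\mathfrak B_{\mathcal A}]$. We claim that
$$e_{\mathcal A}e_{\mathcal B}=e_{\mathcal A\cap\mathcal B}.\tag{9}$$

Let $W=L^2(\mathcal A\cap\mathcal B)$. The single-sample factor of $T_{\mathcal A}T_{\mathcal B}$ fixes $W$ and preserves $W^\perp$. Its norm $\theta$ on $W^\perp$ is less than one. Indeed, the space is finite-dimensional, and a vector whose norm is preserved must be measurable for both $\mathcal B$ and $\mathcal A$. On $H_J(W)$, the energy $\mathcal E_{\mathcal A\cap\mathcal B}$ is $|J|$ times the squared norm. Thus
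$$\mathcal E_{\mathcal A\cap\mathcal B}(T_{\mathcal A}T_{\mathcal B}b)\le\sup_{h\ge1}h\theta^{2h}\,\|b\|_2^2,$$
and $T_{\mathcal A}T_{\mathcal B}$ maps $\mathfrak A$ into $\mathfrak B_{\mathcal A\cap\mathcal B}$.

Next, $\|a-T_{\mathcal A}a\|_2^2\le\gamma\mathcal E_{\mathcal A}(a)$. So the self-adjoint contractions $T_{\mathcal A}$ converge to the identity on $\overline{\mathfrak B_{\mathcal A}}$ as $\gamma\to0$. If $x\in\overline{\mathfrak B_{\mathcal A}}$ is orthogonal to $\mathfrak B_{\mathcal A\cap\mathcal B}$, and $b\in\mathfrak B_{\mathcal B}$, then
$$\langle x,b\rangle=\lim_{\gamma\to0}\langle x,T_{\mathcal A}T_{\mathcal B}b\rangle=0.$$
Lemma 4(c) now gives (9).

Write $e_i=e_{\sigma(\mathsf Y_i)}$, and write $\mathfrak B_0$ and $e_0$ for the trivial $\sigma$-field. By (9), the projections $e_i-e_0$ commute. Their product over $i\in B$ vanishes unless the $\mathsf Y_i$, $i\in B$, have a non-constant common function. On each joint eigenspace, Lemma 1(c) therefore gives
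$$\sum_i\lambda_i(e_i-e_0)\preceq1-e_0.\tag{10}$$

The operator $\mathbb E[\,\cdot\mid\mathbf Y_i]$ commutes with every $E_j$, so it maps $\mathfrak B_0$ into $\mathfrak M_i\cap\mathfrak B_0$. It also preserves inner products with $\mathfrak M_i$. Lemma 4(c) gives $\pi_ie_0=[\mathfrak M_i\cap\mathfrak B_0]$, and in particular $\pi_i$ commutes with $e_0$. By Lemmas 3 and 4(a),
$$\sum_i\lambda_i\pi_ie_0\preceq e_0.\tag{11}$$
Finally, $\mathfrak M_i\subseteq\mathfrak B_{\sigma(\mathsf Y_i)}$, so $\pi_i(1-e_0)\preceq e_i-e_0$. Adding (10) and (11) yields $\sum_i\lambda_i\pi_i\preceq1$. By Lemma 4(b), Theorem 2 holds for finite alphabets.

### D. Regular Priors

For $i\ne l$, let $W_{il}$ be the space of square-integrable common functions of $\mathsf Y_i$ and $\mathsf Y_l$. The compact operator $\Pi_i\Pi_l$ fixes $W_{il}$. So this space is finite-dimensional and is generated by a finite partition.

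Choose increasingly fine finite quantizations $\mathsf Y_i^h$, $h\ge1$, that together generate $\sigma(\mathsf Y_i)$ and that refine these partitions. Let $\Pi_i^h$ be the corresponding conditional expectations. Let $\hat{\mathfrak M}_i$ be the algebra of elements that are functions of the quantized sequence $\mathbf Y_i^h$, for some $h$ independent of $n$. Put $\hat\pi_i=[\hat{\mathfrak M}_i]$.

By (2), $\lambda$ is in the ribbon of every quantized prior. The finite-alphabet case and Lemma 4(a) give $\sum_i\lambda_i\hat\pi_i\preceq1$.

Fix $i\ne l$. Both $\Pi_i\Pi_l$ and $\Pi_i^h\Pi_l$ fix $W_{il}$ and preserve $W_{il}^\perp$. By compactness, their norms on $W_{il}^\perp$ are at most some $\theta\in(0,1)$, and $\eta_h=\|(\Pi_i-\Pi_i^h)\Pi_l\|\to0$. Their tensor powers differ on $H_J(W_{il})$ by at most $|J|\theta^{|J|-1}\eta_h$, which tends to zero uniformly in $J$.

Hence, for $b\in\mathfrak M_l$, we have $\mathbb E[b\mid\mathbf Y_i^h]\to\mathbb E[b\mid\mathbf Y_i]$ in $\mathcal H$. A vector of $\overline{\mathfrak M_i}$ that is orthogonal to $\hat{\mathfrak M}_i$ is therefore orthogonal to $\mathfrak M_l$. Lemma 4(c) gives $(\pi_i-\hat\pi_i)\pi_l=0$.

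Thus the projections $\pi_i-\hat\pi_i$ are orthogonal to one another and to every $\hat\pi_l$. As $\lambda_i\le1$, we conclude that $\sum_i\lambda_i\pi_i\preceq1$. Lemma 4(b) completes the proof. ∎

## Appendix B: Converse of Theorem 1

Fix $\lambda\in\mathfrak S(P)$, a number $0<\delta<1/(2N)$, and a code satisfying (1). Averaging over private randomness, we may assume that the decoders are deterministic. Put
$$b_i=\frac{V_*}{\sigma_i^2},\qquad\nu_i=\frac{(1+\delta)^2}{b_i},\qquad B=\sum_ie^{k_0+k_i},\qquad K=k_0+\sum_i\lambda_ik_i.$$
The code stays fixed while a dimension $d$ tends to infinity.

We construct inputs on which each decoder responds to the target essentially through a delocalized subspace. Theorem 2 then limits how much one broadcast message can reveal about all these subspaces together.

### A. The Inputs

Let $(\eta,a)=(1,\sqrt V)$ if $V\le1$, and $(\eta,a)=(2/(V+1),1)$ otherwise. Split a set $E$ with $\mu(E)=\eta$ into $2d$ cells of equal measure. Let $h_x$ be the indicator of cell $2x-1$ minus that of cell $2x$. For $q\in\{\pm1\}^d$ and $w\in\mathbb R^d$, define
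$$\frac{dQ_q}{d\mu}=\frac1\eta\Big(\mathbf 1_E+a\sum_xq_xh_x\Big),\qquad f_w=\frac1{\sqrt\eta}\sum_xw_xh_x.$$
Then
$$\chi^2(Q_q,\mu)=V,\qquad\operatorname{Var}_\mu(f_w)=\frac{|w|^2}d,\qquad Q_q(f_w)=\sqrt{V_*}\,\frac{\langle q,w\rangle}d.$$
For $m=(m_0,m_i)$, let $g_i(m,\mathbf Y_i,w)$ be decoder $i$'s output on $f_w$, divided by $\sqrt{V_*}$ and clipped to $[-1,1]$.

Let $0\preceq C\preceq I$ and $s\in\{\pm1\}^d$, and let $Z$ be a standard Gaussian vector. Evaluate $g_i$ at $w=\delta Cs+Z$, and define the following functions of $(m,\mathbf Y_i,s)$:
$$\bar g_i=\mathbb E_Zg_i,\qquad u_i=\mathbb E_Z[Zg_i],\qquad v_i=\operatorname{Var}_Zg_i.$$
Bessel's inequality gives $|u_i|^2\le v_i\le1$.

We choose $C$ to suppress every fixed direction on which the decoders rely. With $s$ uniform and independent of $\mathbf Y$, let $\Sigma(C)=\sum_{i,m}\mathbb E[u_iu_i^{\mathsf T}]$. This matrix has trace at most $B$. It is continuous in $C$, because $u_i$ is a Gaussian convolution of a bounded function. By Brouwer's theorem, there is a fixed point $C=(I+\sqrt d\,\Sigma(C))^{-1}$. It satisfies
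$$C\,\Sigma(C)\,C\preceq d^{-1/2}I,\qquad\operatorname{tr}(I-C)\le B\sqrt d.\tag{12}$$

Now let $t\in[0,\delta]$, and draw the following independently of $\mathbf Y$. The vector $q$ is uniform. Given $q$, the signs $s_{i,x}$ are independent with means $tq_x$. The encoder receives $Q_q$, and decoder $i$ receives $f_{w_i}$, where $w_i=\delta Cs_i+Z_i$ with independent standard Gaussian $Z_i$. For every $t$, the vector $s_i$ is uniform, so (12) applies.

Unless an argument $m$ is displayed, functions are evaluated at the transmitted messages and at $(\mathbf Y_i,s_i)$. By (12), $\langle q,w_i\rangle/d\to\delta t$ in $L^2$, uniformly in $t$. Also $\mathbb E|w_i|^2/d\le1+\delta^2$. For large $d$, condition (1) therefore gives $\mathbb E(g_i-\delta t)^2\le\nu_i$. With $\psi_i(t)=\mathbb Eg_i$, it follows that
$$\mathbb Ev_i\le\nu_i,\qquad\psi_i(\delta)-\psi_i(0)\ge\delta^2-2\sqrt{\nu_i}.\tag{13}$$

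### B. The Derivative of the Mean Output

Let $\nabla\bar g_i$ be the discrete gradient in $s$, with entries $\frac12(\bar g_i|_{s_x=1}-\bar g_i|_{s_x=-1})$. We claim that, for every $m$,
$$\nabla\bar g_i=\delta(Cu_i+r_i),\qquad|r_i|^2\le4\delta^2v_i.\tag{14}$$

Flipping $s_x$ shifts $w$ by $a_x=-2\delta s_xCe_x$, where $e_x$ is the $x$-th basis vector. The likelihood ratio of this shift is
$$e^{\langle a_x,Z\rangle-|a_x|^2/2}=1+\langle a_x,Z\rangle+L_x.$$
The linear term contributes $\delta Cu_i$ to the gradient. The $L_x$ are centered and have Gram matrix $\sum_{h\ge2}\Gamma^{\circ h}/h!$, where $\Gamma=(\langle a_x,a_y\rangle)_{x,y}$. Since $\|\Gamma^{\circ h}\|\le\|\Gamma\|^h\le(4\delta^2)^h$, this Gram matrix has norm at most $16\delta^4$. Hence $\sum_x(\frac12\mathbb E_Z[g_iL_x])^2\le4\delta^4v_i$, which proves (14).

Given $q$, the signs $s_{i,x}$ are independent of $\mathbf Y$ and of the messages. Differentiating their product law gives $\psi_i'(t)=\mathbb E\langle q,\nabla\bar g_i\rangle$.

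Let $\mathcal F=\sigma(\mathbf Y,s_1,\dots,s_N)$ and $\xi=q-\mathbb E[q\mid\mathcal F]$. By symmetry, $\mathbb E[\xi_x\mid q]=\kappa q_x$, where $\kappa=\mathbb E\xi_x^2$. Since $|\mathbb E[q_x\mid\mathcal F]|\le\tanh(N\operatorname{artanh}t)\le N\delta$, we have $\kappa\ge1-N^2\delta^2$.

The $x$-th entry of $\nabla\bar g_i$ does not depend on $s_{1,x},\dots,s_{N,x}$. It is therefore independent of $\xi_x$ given $q$, and
$$\kappa\,\psi_i'(t)=\mathbb E\langle\xi,\nabla\bar g_i\rangle.\tag{15}$$
Given $\mathcal F$, the $\xi_x$ are independent and centered, with variances at most one. Also $|\nabla\bar g_i(m)|\le1$ by (14). Summing over $m$ in (15) gives the bound $\kappa|\psi_i'(t)|\le B$, uniformly in $d$ and $t$.

### C. The Decoders' Subspaces

Fix $t$, and put $\zeta=\delta^3\min_i\nu_i/4$. For a coordinate projection $O$, let $A_i$ be the spectral projection of
$$\sum_m\big(OCu_i(m)\big)\big(OCu_i(m)\big)^{\mathsf T}$$
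onto the eigenvalues above $\zeta$. It is a function of $(\mathbf Y_i,s_i)$, and (12) gives
$$\operatorname{rank}A_i\le B/\zeta,\qquad\|\mathbb EA_i\|\le\zeta^{-1}d^{-1/2},\qquad|(I-A_i)OCu_i(m)|^2\le\zeta.$$

Let $P_t$ be the law of $(s_{1,x},\dots,s_{N,x})$. These tuples are i.i.d. over $x$, and distinct components have correlation $t^2$. By (2) and Cauchy–Schwarz, $\lambda/(1+N\delta^2)\in\mathfrak S(P_t)$. By Lemma 1(b), this vector is in the ribbon of $P\otimes P_t$, which is a regular prior.

Since $N\delta^2<\delta$, Theorem 2 shows that the event
$$\mathcal G=\Big\{\sum_i\lambda_iA_i\preceq(1+\delta)I\Big\}$$
has probability tending to one. This holds for every sequence of projections $O$, including the worst one for each $d$. So, for large $d$, we have $\Pr[\mathcal G^c]\le\zeta$ for every $O$.

### D. Information in the Messages

For $\tau\in[0,1)$, reveal each coordinate of $q$ with probability $\tau$, independently of everything else. Let $O$ project onto the unrevealed coordinates. Let $\mathcal F_\tau$ be generated by $\mathcal F$, $O$ and the revealed values. Put
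$$\beta_0=\mathbb E[q\mid\mathcal F_\tau,M_0]-\mathbb E[q\mid\mathcal F_\tau],\qquad\beta_i=\mathbb E[q\mid\mathcal F_\tau,M_0,M_i]-\mathbb E[q\mid\mathcal F_\tau,M_0].$$
Order the coordinates by independent uniform times. The chain rule and Pinsker's inequality give
$$k_0\ge\mathrm I(q;M_0\mid\mathcal F)=\int_0^1\sum_x\mathrm I(q_x;M_0\mid\mathcal F_\tau)\frac{d\tau}{1-\tau}\ge\int_0^1\frac{\mathbb E|\beta_0|^2}{2(1-\tau)}\,d\tau.$$
The same argument applies to $k_i\ge\mathrm I(q;M_i\mid\mathcal F,M_0)$. Hence
$$K\ge\int_0^1\frac{\Lambda(\tau)}{2(1-\tau)}\,d\tau,\qquad\Lambda(\tau)=\mathbb E|\beta_0|^2+\sum_i\lambda_i\mathbb E|\beta_i|^2.\tag{16}$$

Put $\gamma_i=\beta_0+\beta_i=\mathbb E[O\xi\mid\mathcal F_\tau,M_0,M_i]$. The matrices $A_i$ and the event $\mathcal G$ are $\mathcal F_\tau$-measurable, and $\mathbb E[\beta_i\mid\mathcal F_\tau,M_0]=0$. The cross terms between $\beta_0$ and $\beta_i$ therefore vanish, and
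$$\sum_i\lambda_i\mathbb E\big[\mathbf 1_{\mathcal G}|A_i\gamma_i|^2\big]\le(1+\delta)\Lambda,\qquad\sum_i\lambda_i\mathbb E|\gamma_i|^2\le N\Lambda.\tag{17}$$

Split $O(Cu_i+r_i)=z_i+z_i'$, where $z_i=\mathbf 1_{\mathcal G}A_iOCu_i$. For $\tau\le1-\delta$, the independence of $O$ and the bounds (13) and (14) give
$$\|z_i\|_2^2\le(1-\tau)\nu_i,\qquad\|z_i'\|_2\le2\delta\sqrt{(1-\tau)\nu_i}+2\sqrt\zeta\le3\delta\sqrt{(1-\tau)\nu_i}.$$
By (14) and (15), $\mathbb E\langle\gamma_i,z_i+z_i'\rangle=(1-\tau)\kappa\psi_i'(t)/\delta$. Two applications of $2\langle x,y\rangle\le|x|^2+|y|^2$ then give
$$2(1-\tau)\frac{\kappa b_i\psi_i'(t)}\delta\le\mathbb E\big[\mathbf 1_{\mathcal G}|A_i\gamma_i|^2\big]+\delta\,\mathbb E|\gamma_i|^2+(1+9\delta)(1-\tau)b_i^2\nu_i.$$
Multiply by $\lambda_i/(2(1-\tau))$, sum over $i$, and integrate over $\tau\in[0,1-\delta]$. By (16) and (17),
$$(1-\delta)\kappa\sum_i\lambda_ib_i\frac{\psi_i'(t)}\delta\le\big(1+(N+1)\delta\big)K+\frac{(1+9\delta)(1+\delta)^2}2\sum_i\lambda_ib_i.\tag{18}$$

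### E. Passing to the Limit

For each $t$, inequality (18) holds for all large $d$. Its right side is nonnegative, so we may replace $\kappa$ by $1-N^2\delta^2$. The derivatives $\psi_i'$ are bounded uniformly in $d$ and $t$. We can therefore average over $t\in[0,\delta]$ by the reverse Fatou lemma. With (13), this gives
$$(1-\delta)(1-N^2\delta^2)\sum_i\lambda_ib_i\Big(1-\frac{2\sqrt{\nu_i}}{\delta^2}\Big)\le\big(1+(N+1)\delta\big)K+\frac{(1+9\delta)(1+\delta)^2}2\sum_i\lambda_ib_i.$$
This inequality holds for every code and no longer involves $d$.

Apply it to a sequence of codes achieving the given rates. Then $b_i/n\to V_*/\Delta_i$ and $\nu_i\to0$. Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. We obtain
$$R_0+\sum_i\lambda_iR_i\ge\frac{V_*}2\sum_i\frac{\lambda_i}{\Delta_i}.\qquad∎$$
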